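# Recycling overshoot: exact and nearly optimal sequential tests without knowing the null distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** A test that rejects when a nonnegative martingale reaches $1/\alpha$ is conservative because the martingale overshoots. The boosting method of Fischer and Ramdas removes this loss, but it needs the null distribution of the martingale's factors. We show that for i.i.d. data no such knowledge is needed. For each $\alpha\le 1/4$ we construct one nonrandomized test for i.i.d. e-values with three properties. It never stops later than the test with threshold $1/\alpha$. Its type I error is at most $\alpha$ for every law with mean at most one, and *exactly* $\alpha$ for every nonconstant law with mean one. When the e-values are likelihood ratios whose overshoots have bounded second moments, it attains Wald's lower bound on the expected sample size up to a term quadratic, rather than linear, in the overshoot. For a Gaussian mean shift $\delta$ this term is at most a (large) absolute constant, whereas the usual threshold loses about $1.17/\delta$ observations as $\delta\to0$. The first two properties extend to every test martingale for i.i.d. data that tends to zero under the null. This shrinks mixture confidence sequences for bounded means to ones with coverage exactly $1-\alpha$ under every nondegenerate distribution.

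## 1 Introduction

Suppose that we observe i.i.d. nonnegative random variables $L_1,L_2,\ldots$ with unknown law $P$, and want a sequential test of
$$H_0:\ \mathbb E_P[L_1]\le 1. \tag{1}$$
Such variables are called e-values. They may be the likelihood ratios in Wald's sequential probability ratio test (SPRT) [16], or the payoffs of a fixed bet against a nonparametric null. A test is a stopping time $\tau$ at which we reject, and it has level $\alpha$ under $P$ if $P(\tau<\infty)\le\alpha$. The standard test is
$$\tau_V=\inf\{t: M_t\ge 1/\alpha\},\qquad M_t=\prod_{i=1}^t L_i ,$$
which has level $\alpha$ under every null by Ville's inequality [15].

**The two costs of overshoot.** Usually $M_{\tau_V}$ is strictly larger than $1/\alpha$. The first cost is that the type I error falls below $\alpha$, by an amount that depends on $P$.

The second cost is in sample size. Call $(P,Q)$ a *likelihood ratio pair* if $P\neq\delta_1$ is a law on $(0,\infty)$ with mean one and $Q(dl)=l\,P(dl)$. These are the laws of a likelihood ratio under two distinct, mutually absolutely continuous hypotheses. Put $D=\mathbb E_Q[\log L_1]$. Wald's lower bound says that every test with level $\alpha$ under $P$ satisfies
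$$\mathbb E_Q[\tau]\ge \frac{\log(1/\alpha)}{D}. \tag{2}$$

To measure the overshoot, let $S_t=\log M_t$, $T_d=\inf\{t:S_t\ge d\}$ and $T'_d=\inf\{t:S_t<-d\}$, and define
$$\rho^2=\max\Big\{\sup_{d>0}\mathbb E_Q[(S_{T_d}-d)^2],\ \sup_{d\ge0}\mathbb E_P[(S_{T'_d}+d)^2]\Big\}.$$
If $\rho<\infty$, then $D<\infty$, and Wald's identity gives
$$\mathbb E_Q[\tau_V]\le \frac{\log(1/\alpha)+\rho}{D}. \tag{3}$$
A loss linear in $\rho$ does occur. For $\mathcal N(0,1)$ against $\mathcal N(\delta,1)$, the test $\tau_V$ exceeds (2) by about $1.17/\delta$ observations as $\delta\to0$ [14].

**Boosting needs the null distribution.** Fischer and Ramdas [4] compute, before each step, how much the martingale is expected to lose by overshooting, and use that amount to enlarge it. The resulting test never stops later than $\tau_V$. The computation needs the conditional null law of the next factor, or a least favorable law. They point out, for instance, that it does not cover the sub-Gaussian class. Lowering the threshold cannot help for (1) either, since the law on $\{0,\gamma\}$ with mean one reaches any $\gamma>1$ with probability $1/\gamma$.

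**Main result.** For i.i.d. data, the order of the observations can take the place of the missing null distribution.

**Theorem 1.** *For every $\alpha\in(0,1/4]$ there is a nonrandomized stopping time $\tau$, depending only on $\alpha$ and $L_1,L_2,\ldots$, with the following properties.*

*(a) $\tau\le\tau_V$ on every data sequence.*

*(b) $P(\tau<\infty)\le\alpha$ for every $P$ with mean at most one, and $P(\tau<\infty)=\alpha$ for every $P\ne\delta_1$ with mean one.*

*(c) For every likelihood ratio pair $(P,Q)$ with $\rho<\infty$,*
$$\mathbb E_Q[\tau]\le\frac{\log(1/\alpha)+\min(\rho,\,C\rho^2)}{D},$$
*where $C$ is an absolute constant.*

None of these statements is asymptotic. By (2), the test is within $C\rho^2/D$ observations of the best test that knows $P$ and $Q$. In the Gaussian problem the gap is bounded uniformly in $\delta$ and $\alpha\le1/4$.

**Outline and contributions.** Section 2 shows how to spend unused type I error under all nulls at once by permuting the data. This applies to general test martingales. Section 3 introduces *mirror boosting*, a polynomial-time method that gives the sample size bound. Applying the first construction to the second proves Theorem 1. Section 4 treats sub-Gaussian means, bounded means and confidence sequences. Section 5 shows that identical distributions and an unbounded horizon are both needed. Table 1 compares the guarantees, and the proofs are in the supplement.

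| Test | Needs the null law | Type I error | Excess over (2), Gaussian shift $\delta$ |
|---|---|---|---|
| Threshold $1/\alpha$ | no | $\le\alpha$ | about $1.17/\delta$ as $\delta\to0$ |
| Boosted SPRT [4] | yes | $\le\alpha$ | at most that of $\tau_V$ |
| Mirror boosting (Section 3) | no | $\le\alpha$ | bounded |
| Theorem 1 | no | $=\alpha$ for all nonconstant mean-one laws | bounded |

*Table 1. Guarantees for i.i.d. data and $\alpha\le1/4$.*

**Comparison to earlier work.** The closest work is [4]. From it we take the aim of a pathwise improvement and the idea of reinvesting overshoot. Unlike ours, that method does not need i.i.d. data. Ramdas et al. [12] showed that overshoot is an obstacle to admissibility. De la Peña et al. [2] decompose the slack in Ville's inequality and use the decomposition to calibrate thresholds when the null can be computed or simulated. Lorden [7] bounds the overshoot, and Siegmund [14] corrects for it approximately in a known model.

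For composite nulls, Agrawal et al. [1], Shekhar [13] and Orabona [10] obtain optimal expected sample sizes to leading order. Symmetry of the data has been used to sharpen Markov-type inequalities by Ramdas and Manole [11], and to improve fixed-sample tests of (1) by Ming et al. [8] and Zhu and Duchi [19]. We know of no published test for (1) that combines (a) with the equality in (b), or with the bound in (c).

## 2 Making test martingales exact by permuting the data

In this section $X_1,X_2,\ldots$ are i.i.d. with law $P$ on a standard Borel space. All statistics are measurable functions defined on every data sequence, so they can be evaluated on rearranged data. For a function $g$ of the first $n$ observations, let
$$(A_ng)(x_1,\ldots,x_n)=\frac1{n!}\sum_{\pi}g(x_{\pi(1)},\ldots,x_{\pi(n)})$$
be its average over all permutations.

### 2.1 Completing a conservative test

Take a test $\tau_0\ge1$ and statistics $0=U_0\le U_1\le\cdots$, where $U_n$ depends on $X_1,\ldots,X_n$. Write $U=\lim_n U_n$. We think of $U$ as wealth that $\tau_0$ has left unused. All orderings of a sample are equally likely under every $P$. Wealth left on one ordering can therefore pay for a rejection on another, whatever $P$ is.

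> **Algorithm 1: Completion**
>
> **Input:** $\tau_0$, $(U_n)$, and a fixed measurable rule for ranking the rearrangements of a sample, such as lexicographic order.
>
> For $n=1,2,\ldots$:
>
> 1. List the $N_n$ distinct rearrangements of $(X_1,\ldots,X_n)$ and compute $V_n=A_n(\mathbb 1\{\tau_0\le n\}+U_n)$.
> 2. Mark each rearrangement on which $\tau_0\le n$, or on which this algorithm stops before time $n$.
> 3. Mark further rearrangements in order of rank until $\lfloor N_n\min(V_n,1)\rfloor$ are marked.
> 4. Stop and reject if the observed ordering is marked.

Step 3 adapts a device from Bernoulli factories, where prescribed numbers of binary words of each composition are assigned to an output [9].

**Proposition 2.** *Algorithm 1 is well defined, and its stopping time satisfies $\tau\le\tau_0$. Let $v(P)=P(\tau_0<\infty)+\mathbb E_P[U]$. Then $P(\tau<\infty)\le v(P)$ for every $P$. Equality holds if $v(P)\le1$ and $P$ is not a point mass.*

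### 2.2 Application to test martingales

Now let $(M_t)$ be any nonnegative adapted process with $M_0=1$. Let $\alpha\in(0,1)$ and $\tau_V=\inf\{t:M_t\ge1/\alpha\}$. The unused wealth is the overshoot,
$$U_n=(\alpha M_{\tau_V}-1)\,\mathbb 1\{\tau_V\le n\}.$$

**Theorem 3.** *Let $\tau$ be the completion of $\tau_V$ with this choice of $(U_n)$. Then $\tau\le\tau_V$, and $P(\tau<\infty)\le\alpha$ for every $P$ under which $(M_t)$ is a supermartingale. Moreover, $P(\tau<\infty)=\alpha$ for every $P$ under which $(M_t)$ is a martingale and $M_t\to0$ almost surely.*

The theorem allows mixtures and predictable plugins. Convergence to zero under the null is a common property of good betting strategies [17].

**Example 1.** Let $\alpha=0.05$ and suppose the first two e-values are $(1/4,\,40)$. Their product is $10$, so $\tau_V$ has not stopped. In the opposite order it stops at once, with $\alpha M_{\tau_V}=2$. Hence $V_2=(0+2)/2=1$, and the completion rejects on both orderings.

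## 3 Boosting SPRTs by mirroring the data

Completion spends all of $\alpha$, but it does not promise that the new rejections come early under the alternative. For that we return to the product $M_t=\prod_{i\le t}L_i$ and move the overshoot more deliberately.

### 3.1 The idea

Let $Y_t=\log(\alpha M_t)$, so that the threshold is at zero, and fix a level $a<0$. Consider a path that crosses $a$ upwards, overshoots zero, and would later fall below $a$ again if sampling continued. Reverse the order of the observations in this stretch. The new path has the same endpoints and the same probability, but its excursion goes *downwards*. It has not been stopped, so it can receive the overshoot of the original path as a refund.

The receiving path can compute this refund from its own data. After a deep downward excursion, it checks by how much the reversed excursion would have overshot. The reversal is the one behind the duality lemma for random walks [3, Chapter XII].

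### 3.2 Mirror boosting

Fix $\alpha\le1/4$ and $h=1/4$, so that $Y_0<-5h$. We average the level $a$ over the bands
$$B_k=\Big(-4h-\frac hk,\ -4h-\frac h{k+1}\Big],\qquad k=1,2,\ldots,$$
which partition $(-5h,-4h)$ from the bottom upwards. Let $\pi_k$ be the uniform distribution on $B_k$. The *round* $k_t$ is one plus the number of passages of $Y$ from $[-6h,\infty)$ to $[-\infty,-7h)$ completed by time $t$. Round $k$ uses band $B_k$.

The test keeps a nondecreasing boosting factor $\mu_t\in[1,e^h]$. For $0\le s\le n-2$ with $\min(Y_s,Y_n)\ge-6h$, reversing $L_{s+1},\ldots,L_n$ gives the path
$$Y^{s,n}_j=Y_s+Y_n-Y_{s+n-j}\qquad(s\le j\le n).$$
Call such a pair $(s,n)$ *eligible* if $Y^{s,n}_j+\log\mu_s\ge0$ for some $s<j<n$. Let $R(s,n)$ be the value of $Y^{s,n}_j+\log\mu_s$ at the first such $j$, and put
$$I(s,n)=\Big(\max(Y_s,Y_n),\ \min_{s<j<n}Y^{s,n}_j\Big],\qquad w(s,n)=\pi_{k_s}\big(I(s,n)\big).$$
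The interval $I(s,n)$, which may be empty, consists of the levels above which the reversed stretch is a complete excursion.

> **Algorithm 2: Mirror boosting**
>
> **Input:** $\alpha\le1/4$ and e-values $L_1,L_2,\ldots$
>
> Set $\mu_0=1$. For $n=1,2,\ldots$:
>
> 1. Compute the refund $r_n=\sum_{s:\,(s,n)\text{ eligible}}w(s,n)R(s,n)$.
> 2. Set $\mu_n=\min\{e^h,\ \mu_{n-1}+r_ne^{-Y_n}\}$, with $0\cdot\infty=0$.
> 3. Stop and reject if $\mu_nM_n\ge1/\alpha$.

Write $\tau_{\rm mir}$ for the stopping time. Step $n$ takes $O(n^2)$ operations. Averaging over levels keeps the variance of the total refund small. Raising the band in each round ensures that the reversed stretch receives no refunds of its own, so no recursion is needed.

**Proposition 4.** *We have $\tau_{\rm mir}\le\tau_V$. Moreover, there are statistics $0=U_0\le U_1\le\cdots$ as in Section 2.1, not depending on $P$, such that*
$$P(\tau_{\rm mir}<\infty)+\mathbb E_P[U]\le\alpha$$
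*for every $P$ with mean at most one. Equality holds for every $P\neq\delta_1$ with mean one.*

The statistics $U_n$ are given explicitly in (S.3). In particular, mirror boosting is itself a level-$\alpha$ test of (1).

### 3.3 Expected sample size

**Theorem 5.** *For every $\alpha\le1/4$ and every likelihood ratio pair $(P,Q)$ with $\rho<\infty$,*
$$\mathbb E_Q[\tau_{\rm mir}]\le\frac{\log(1/\alpha)+C\rho^2}{D}\qquad\text{and}\qquad P(\tau_{\rm mir}<\infty)\ge\alpha e^{-C\rho^2}.$$
*One may take $C=10^6$.*

The reason is that the mean refund matches the mean overshoot up to second-order terms, so the linear term in (3) cancels. We have not tried to optimize $C$.

## 4 Applications

### 4.1 Gaussian and sub-Gaussian means

**Corollary 6.** *Let $\alpha\le1/4$ and $\delta>0$, and apply the test of Theorem 1 to $L_t=\exp(\delta X_t-\delta^2/2)$ with i.i.d. $X_t$. It has level $\alpha$ under every $1$-sub-Gaussian law with mean at most zero, and type I error exactly $\alpha$ under $\mathcal N(0,1)$. Under $\mathcal N(\delta,1)$,*
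$$\mathbb E[\tau]\le\frac{2\log(1/\alpha)}{\delta^2}+5C .$$

By (2), even a test that is valid only for the single null $\mathcal N(0,1)$ needs at least $2\log(1/\alpha)/\delta^2$ observations on average. Validity over the whole i.i.d. sub-Gaussian class therefore costs a bounded number of observations, however weak the signal.

### 4.2 Bounded means

Let $X_t\in[0,1]$, and test $\mathbb E[X_1]\le m$ with $L_t=1+\lambda(X_t-m)$, where $0<\lambda<1/m$. The test of Theorem 1 is exact under every nondegenerate law with mean $m$.

Suppose that $\lambda$ is the growth-optimal bet for an alternative $Q$ with mean above $m$. The first-order condition shows that $dQ/L_1$ is a probability law with mean $m$. Hence both (2) and Theorem 1(c) apply. If $|\log L_1|\le\delta\le1$, then $\rho\le\delta$. Moreover $D\ge\mathbb E_Q[(\log L_1)^2]/3$, because $\mathbb E_Q[1/L_1]=1$ and $z-1+e^{-z}\ge z^2/3$ for $z\le 1$. The test is therefore within
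$$\frac{3C\delta^2}{\mathbb E_Q[(\log L_1)^2]}$$
observations of the optimum. This ratio depends on the shape of the law of $\log L_1$ and not on its scale.

### 4.3 Exact confidence sequences

For each $m\in(0,1)$, let $F_m$ be a probability distribution on $[-1/(1-m),\,1/m]$ with no atom at zero. The mixtures
$$M^m_t=\int\prod_{i=1}^t\big(1+\lambda(X_i-m)\big)\,F_m(d\lambda)$$
give the betting confidence sequence $C_t=\{m:\max_{s\le t}M^m_s<1/\alpha\}$; see [10, 18]. Let $\tau^m$ be the test of Theorem 3 for $(M_t^m)$, and put $C^*_t=\{m:\tau^m>t\}$.

**Corollary 7.** *For every $\alpha\in(0,1)$, we have $C^*_t\subseteq C_t$ at all times and on all data. For i.i.d. data from any nondegenerate law $P$ on $[0,1]$,*
$$P\big(\mathbb E_P[X_1]\in C^*_t\ \text{ for all }t\big)=1-\alpha .$$

We do not claim that the sets $C_t^*$ are intervals.

## 5 Discussion

### 5.1 What cannot be relaxed

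**Proposition 8.** *Let $\alpha\in(0,1)$.*

*(i) Suppose that $\varphi:[0,\infty)^n\to[0,1]$ satisfies $\mathbb E_P[\varphi(L_1,\ldots,L_n)]=\alpha$ for every $P\ne\delta_1$ with mean one. Then the same equality holds for every law on $[0,\infty)$.*

*(ii) Let $\tau$ be a stopping time with $\tau\le\tau_V$ on every sequence and $\tau<\tau_V$ on some sequence. Then there are independent, not necessarily identically distributed, $L_t\ge0$ with mean one for which $\tau$ is finite with probability greater than $\alpha$.*

Part (i) is a bounded-completeness result of the kind proved by Hoeffding [6]. It shows that an exact test with a deadline has no power beyond $\alpha$. In contrast, the test of Theorem 1 has power one wherever $\tau_V$ does. Part (ii) shows that independence alone permits no pathwise improvement of Ville's test.

### 5.2 Limitations

Completion, as written, enumerates rearrangements and is not practical for long samples. Mirror boosting runs in polynomial time, but our constant $C$ is far too large to predict its gain at moderate signal strengths, and we report no simulations. The sample size bound concerns a fixed e-variable and the alternative for which it is a likelihood ratio. For mixtures and plugins we prove exactness and pathwise improvement only. We do not treat stopping for futility.

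## 6 Summary

For i.i.d. data, the overshoot on one ordering of a sample can be spent on another. Averaging over all orderings turns any test martingale that vanishes under the null into a test that is exact under all such nulls at once. For products of e-values, reversing single excursions reduces the loss in expected sample size from first to second order in the overshoot. Neither step uses the null distribution, and neither delays a rejection.

---

# Supplementary material

Throughout, $(\mathcal F_n)$ is the filtration generated by the data.

## S.1 Proofs for completion

**Proof of Proposition 2.** We use three properties of $A_n$.

- It preserves expectations under every i.i.d. law.
- It equals the average over the $N_n$ distinct rearrangements.
- If $g$ depends only on the first $n-1$ coordinates, then $A_nA_{n-1}g=A_ng$.

We show by induction that $\{\tau_0\le n\}\subseteq\{\tau\le n\}$ and
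$$\min(V_n,1)-\frac1{N_n}\ \le\ A_n\mathbb 1\{\tau\le n\}\ \le\ V_n. \tag{S.1}$$
At $n=0$ nothing has been rejected and $V_0=0$. At time $n$, the fraction of rearrangements marked in step 2 is at most
$$A_n\big(\mathbb 1\{\tau\le n-1\}+\mathbb 1\{\tau_0=n\}\big)\le A_n\big(V_{n-1}+\mathbb 1\{\tau_0=n\}\big)=A_n\big(\mathbb 1\{\tau_0\le n\}+U_{n-1}\big)\le V_n .$$
The number marked in step 2 is an integer not exceeding $N_n$, so it is at most $\lfloor N_n\min(V_n,1)\rfloor$. Step 3 can therefore be carried out. The marked set is the same whichever rearrangement was observed, and it consists exactly of the rearrangements with $\tau\le n$. This completes the induction.

Taking expectations in (S.1) gives $P(\tau\le n)\le\mathbb E_P[V_n]\le v(P)$.

Now suppose that $v(P)\le1$ and that $P$ is not a point mass. For fixed $m\le n$,
$$V_n\ge A_n(\mathbb 1\{\tau_0\le m\}+U_m).$$
The right side is a U-statistic with an integrable kernel, so it converges almost surely to its mean [5]. Letting $m\to\infty$ gives $\liminf_nV_n\ge v(P)$ almost surely. Two distinct values eventually appear in the data, and from then on $N_n\ge n$. Fatou's lemma and (S.1) give $P(\tau<\infty)\ge v(P)$. ∎

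**Proof of Theorem 3.** Here $v(P)=\alpha\,\mathbb E_P[M_{\tau_V};\tau_V<\infty]$. For a supermartingale this is at most $\alpha$, by optional stopping. For a martingale,
$$1=\mathbb E_P[M_{\tau_V};\tau_V\le n]+\mathbb E_P[M_n;\tau_V>n].$$
The last integrand is bounded by $1/\alpha$. If $M_n\to0$, dominated convergence gives $v(P)=\alpha$. In that case $P$ is not a point mass, because under a point mass a martingale is constant. Proposition 2 completes the proof. ∎

## S.2 Proofs for mirror boosting

In this section $\tau=\tau_{\rm mir}$, and the data and all recursions continue after $\tau$. Put $W_n=\mu_ne^{Y_n}$, so that $\tau=\inf\{n:W_n\ge1\}$. On $\{\tau<\infty\}$ put $R=\log W_\tau\ge0$. Since $\mu_n\le e^h$, stopping requires $Y_n\ge-h$.

**Lemma S.1.** *The following hold on every data sequence.*

*(i) If $(s,n)$ is eligible and $a\in I(s,n)\cap B_{k_s}$, then $Y_j<a$ for all $s\le j\le n$, and $k_n>k_s$.*

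*(ii) If $r_n>0$, then $Y_n<\inf B_{k_n}<-4h$.*

*Proof.* (i) The definition of $I(s,n)$ gives $Y_s<a$ and $Y_n<a$. For $s<j<n$ it gives
$$Y_j\le Y_s+Y_n-a<\min(Y_s,Y_n).$$
By eligibility, some $s<j<n$ has $Y_s+Y_n-Y_j\ge-\log\mu_s\ge-h$. For this $j$ we get $Y_j<2a+h<-7h$. Since $Y_s\ge-6h$, a new passage is completed after time $s$ and before time $n$.

(ii) Some eligible pair $(s,n)$ has $I(s,n)\cap B_{k_s}\neq\emptyset$. By (i),
$$Y_n<\sup B_{k_s}=\inf B_{k_s+1}\le\inf B_{k_n}. \qquad∎$$

On $\{\tau<\infty\}$, take $a\in B_{k_\tau}$. Let $s(a)$ be the last time before $\tau$, and $n(a)$ the first time after $\tau$, at which $Y<a$. The time $s(a)$ exists because $Y_0<-5h$. Call $a$ *good* if $n(a)<\infty$ and $\min(Y_{s(a)},Y_{n(a)})\ge-6h$. Let $G\in[0,1]$ be the $\pi_{k_\tau}$-measure of the good levels. Finally, let $\mathcal E_k$ be the set of eligible pairs $(s,n)$ with $k_s=k$ and $n\le\tau$.

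**Lemma S.2 (mirror identity).** *For every law $P$, every $k\ge1$ and every measurable $f\ge0$,*
$$\mathbb E_P\Big[\sum_{(s,n)\in\mathcal E_k}w(s,n)f(R(s,n))\Big]=\mathbb E_P\big[G f(R);\ \tau<\infty,\ k_\tau=k\big]. \tag{S.2}$$

*Proof.* Fix $s\le n-2$ and $a\in B_k$, and consider the events
$$E=\{s<\tau,\ k_s=k,\ (s,n)\text{ eligible},\ a\in I(s,n)\},$$
$$E'=\{\tau<\infty,\ k_\tau=k,\ s(a)=s,\ n(a)=n,\ a\text{ good}\}.$$
Both depend only on $L_1,\ldots,L_n$. By Lemma S.1(i), the test cannot stop during $[s,n]$ on $E$. Thus "$s<\tau$" may be replaced by "$n\le\tau$" in the definition of $E$.

Consider any sequence with $k_s=k$ and $Y_j\ge a$ for all $s<j<n$. The round changes only when $Y<-7h$, so $k_j=k$ for these $j$. Lemma S.1(ii) then gives $r_j=0$, and hence $\mu_j=\mu_s$, for these $j$.

On $E'$ the path stays at or above $a$ during $(s,\tau]$, so $k_s=k_\tau$. It follows that $E'$ is exactly the event on which all of the following hold:

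- $s<\tau$ and $k_s=k$;
- $-6h\le Y_s<a$ and $-6h\le Y_n<a$;
- $Y_j\ge a$ for all $s<j<n$;
- $Y_j+\log\mu_s\ge0$ for some $s<j<n$.

On this event $R$ is the value of $Y_j+\log\mu_s$ at the first such $j$.

Reversing $L_{s+1},\ldots,L_n$ leaves $Y_n$ and everything up to time $s$ unchanged, and it replaces $Y_j$ by $Y_j^{s,n}$. It therefore maps $E$ bijectively onto $E'$ and turns $R(s,n)$ into $R$. Since it preserves the i.i.d. law,
$$\mathbb E_P[f(R(s,n));E]=\mathbb E_P[f(R);E'].$$
Summing over $(s,n)$ and integrating over $a$ with respect to $\pi_k$ gives (S.2). ∎

**Proof of Proposition 4.** Since $\mu_n\ge1$, we have $\tau\le\tau_V$. The update of $\mu_n$ can be written as
$$W_n=W_{n-1}L_n+r_n-d_n,\qquad W_0=\alpha,$$
where $d_n\in[0,r_n]$ is the amount removed by the cap $e^h$. Let $\zeta$ be the first time after $\tau$ with $Y<-5h$, and let $\zeta=\infty$ if there is none. The value of $G$ is determined by time $\zeta$. Define
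$$U_n=\mathbb 1\{\zeta\le n\}\,(e^R-1-GR)+\sum_{t\le n\wedge\tau}d_t . \tag{S.3}$$
This sequence is adapted. It is nonnegative and nondecreasing because $e^R-1\ge R\ge GR$.

If $P=\delta_1$, every $I(s,n)$ is empty, so $\tau=\infty$ and $U=0$. Now let $P\ne\delta_1$ have mean at most one. Then $\mathbb E_P[\sqrt{L_1}]<1$, so $M_n\to0$ almost surely. In particular, $\zeta<\infty$ almost surely on $\{\tau<\infty\}$.

By (S.2) with $f(x)=x$, summed over $k$,
$$\mathbb E_P\Big[\sum_{t\le\tau}r_t\Big]=\mathbb E_P[GR;\tau<\infty]\le\mathbb E_P[W_\tau;\tau<\infty]\le e^h\alpha,$$
where the last step uses $W_\tau\le e^h\alpha M_\tau$ and optional stopping. All expectations below are therefore finite. Since $\mathbb E_P[L_t]\le1$,
$$\mathbb E_P[W_{n\wedge\tau}]\le\alpha+\mathbb E_P\Big[\sum_{t\le n\wedge\tau}(r_t-d_t)\Big],$$
with equality if the mean is one. The variable $W_n\mathbb 1\{\tau>n\}$ is bounded by one and tends to zero. Letting $n\to\infty$ gives
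$$\mathbb E_P[e^R;\tau<\infty]\le\alpha+\mathbb E_P[GR;\tau<\infty]-\mathbb E_P\Big[\sum_{t\le\tau}d_t\Big],$$
again with equality if the mean is one. Rearranging proves the claim. ∎

**Proof of Theorem 5.** Define
$$\Gamma_k=\sum_{(s,n)\in\mathcal E_k}w(s,n)R(s,n)e^{-Y_n},\qquad\Gamma=\sum_{k\ge1}\Gamma_k .$$
Then $\mu_\tau=\min(e^h,1+\Gamma)$. Both $\log(1+\Gamma)$ and $h=1/4$ are at least $\Gamma-\Gamma^2$, so $\log\mu_\tau\ge\Gamma-\Gamma^2$. Since $\mathbb E_Q[\tau]\le\mathbb E_Q[\tau_V]<\infty$, Wald's identity gives
$$D\,\mathbb E_Q[\tau]-\log(1/\alpha)=\mathbb E_Q[Y_\tau]=\mathbb E_Q[R-\log\mu_\tau]\le\mathbb E_Q[R-\Gamma+\Gamma^2]. \tag{S.4}$$

On $\mathcal F_n$ we have $dP/dQ=\alpha e^{-Y_n}$. With $\bar G=\mathbb E_P[G\mid\mathcal F_\tau]$, identity (S.2) becomes
$$\mathbb E_Q\Big[\sum_{(s,n)\in\mathcal E_k}w(s,n)f(R(s,n))e^{-Y_n}\Big]=\mathbb E_Q\big[\bar Gf(R)e^{-Y_\tau};\ k_\tau=k\big], \tag{S.5}$$
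and $e^{-R}\le e^{-Y_\tau}\le e^h$.

We also use Ville's inequality for the $Q$-martingale $1/M_t$. It says that, given the past at any finite stopping time, the $Q$-probability that $Y$ later falls by $x$ or more is at most $e^{-x}$.

*Step 1: the overshoot.* We claim that
$$\mathbb E_Q[R^2;\ k_\tau=k]\le4\rho^2e^{-h(k-1)}. \tag{S.6}$$
Let $t_0$ be the time at which round $k$ begins. Then $Y_{t_0}<-4h$. Let $u_i$ be the first time after $t_i$ with $Y\ge-h$, and let $t_{i+1}$ be the first time after $u_i$ with $Y<-4h$. By Ville's inequality,
$$Q(t_i<\infty)\le e^{-h(k-1)}e^{-3hi}.$$

If $k_\tau=k$, then $u_i\le\tau<t_{i+1}$ for some $i$. By Lemma S.1(ii), $\mu$ is constant on $[u_i,t_{i+1})$. There are two cases.

- If $\tau=u_i$, then $R\le Y_{u_i}+h$. This is the overshoot over $-h$ of the walk started at $t_i$.
- If $\tau>u_i$, then $R$ is the overshoot of the walk started at $u_i$ over the level $-\log\mu_{u_i}$, which is known at time $u_i$.

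By the strong Markov property, each of these two overshoots has conditional second moment at most $\rho^2$. The left side of (S.6) is thus at most $2\rho^2\sum_iQ(t_i<\infty)$. The claim follows because $2/(1-e^{-3h})<4$. Summing over $k$ gives $\mathbb E_Q[R^2]\le19\rho^2$.

*Step 2: the mean refund.* Use (S.5) with $f(x)=x$, together with $x-x^2\le xe^{-x}\le1$ for $x\ge0$. This gives
$$\mathbb E_Q[\Gamma]\ge\mathbb E_Q[\bar GRe^{-R}]\ge\mathbb E_Q[R]-\mathbb E_Q[R^2]-\mathbb E_Q[1-\bar G].$$
Under $P$ the time $n(a)$ is almost surely finite, so a level $a$ can fail to be good in only two ways.

First, $Y_{n(a)}$ may be below $-6h$. Then the walk started at $\tau$ undershoots $a$ by more than $h$. Given $\mathcal F_\tau$, this has $P$-probability at most $\rho^2/h^2=16\rho^2$.

Second, $Y_{s(a)}$ may be below $-6h$. Then by time $\tau$ the walk has jumped in one step from below $-6h$ to above $-5h$. The occurrence of such a jump is an $\mathcal F_\tau$-measurable event, and we bound its $Q$-probability. Let $t_0'$ be the first time with $Y<-6h$. Let $u_i'$ be the first time after $t_i'$ with $Y\ge-11h/2$, and let $t'_{i+1}$ be the first time after $u'_i$ with $Y<-6h$. The jump must land at some $u_i'$, with an overshoot of at least $h/2$. Since $Q(t_i'<\infty)\le e^{-hi/2}$, the probability is at most
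$$\frac{4\rho^2}{h^2}\cdot\frac1{1-e^{-h/2}}\le545\rho^2 .$$

Hence $\mathbb E_Q[1-\bar G]\le561\rho^2$, and with Step 1,
$$\mathbb E_Q[R-\Gamma]\le580\rho^2. \tag{S.7}$$

*Step 3: the second moment of the refund.* We first show that on every data sequence
$$\sum_{(s,n)\in\mathcal E_k}w(s,n)\le4k(k+1). \tag{S.8}$$
For $(s,n)\in\mathcal E_k$, let
$$J(s,n)=\{Y_s+Y_n-a:\ a\in I(s,n)\cap B_k\}.$$
This set has length $w(s,n)\,h/(k(k+1))$. Every $y\in J(s,n)$ lies in $(-8h,-4h)$ and satisfies
$$\max_{s<j<n}Y_j\le y<\min(Y_s,Y_n).$$
So $\{s+1,\ldots,n-1\}$ is a maximal run of times at which $Y\le y$.

Suppose that one $y$ belonged to $J(s,n)$ and $J(s',n')$ for two different pairs in $\mathcal E_k$. The two runs would be disjoint, say with $n\le s'$. Lemma S.1(i) would give $k_{s'}\ge k_n>k_s$, contradicting $k_s=k_{s'}=k$. The sets $J(s,n)$ are therefore disjoint subsets of an interval of length $4h$, which proves (S.8).

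By the Cauchy–Schwarz inequality, (S.8) and $Y_n\ge-6h$,
$$\Gamma_k^2\le4k(k+1)e^{6h}\sum_{(s,n)\in\mathcal E_k}w(s,n)R(s,n)^2e^{-Y_n}.$$
Now apply (S.5) with $f(x)=x^2$, and then (S.6):
$$\mathbb E_Q[\Gamma_k^2]\le16e^{7h}k(k+1)e^{-h(k-1)}\rho^2 .$$
Minkowski's inequality gives
$$\mathbb E_Q[\Gamma^2]\le16e^{7h}\Big(\sum_{k\ge1}\big(k+\tfrac12\big)e^{-h(k-1)/2}\Big)^2\rho^2\le 93\cdot77^2\,\rho^2<6\cdot10^5\rho^2. \tag{S.9}$$

*Conclusion.* Combining (S.4), (S.7) and (S.9) gives $\mathbb E_Q[Y_\tau]\le10^6\rho^2$, and with it the first claim. The second claim follows from Jensen's inequality:
$$P(\tau<\infty)=\alpha\,\mathbb E_Q[e^{-Y_\tau}]\ge\alpha\exp(-\mathbb E_Q[Y_\tau]). \qquad∎$$

## S.3 Remaining proofs

**Proof of Theorem 1.** Apply Algorithm 1 with $X_t=L_t$, $\tau_0=\tau_{\rm mir}$ and $U_n$ from (S.3). The resulting test satisfies $\tau\le\tau_{\rm mir}\le\tau_V$, which gives (a). Propositions 2 and 4 give (b), since a mean-one law other than $\delta_1$ is not a point mass. Part (c) follows from $\tau\le\tau_{\rm mir}\le\tau_V$, Theorem 5 and (3). ∎

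**Proof of Corollary 6.** The statements about type I error follow from Theorem 1(b).

Let $Z\sim\mathcal N(\delta^2/2,\delta^2)$. This is the law of $\log L_1$ under the alternative and of $-\log L_1$ under the Gaussian null, and $D=\delta^2/2$. Given that the crossing step starts at distance $x\ge0$ from the level, the overshoot has the law of $Z-x$ given $Z\ge x$. The normal law has an increasing hazard rate, so this law is stochastically at most that of $Z$ given $Z\ge0$. Since $Z\ge0$ has probability at least $1/2$,
$$\rho^2\le2\,\mathbb E[Z^2]=2\delta^2+\delta^4/2 .$$
For $\delta\le1$ this gives $C\rho^2/D\le5C$. For $\delta\ge1$ it gives $\rho/D\le\sqrt{10}$. Now apply Theorem 1(c). ∎

**Proof of Corollary 7.** The inclusion follows from the pathwise statement in Theorem 3.

Let $P$ be nondegenerate with mean $m$. Then $Q_\lambda(dx)=(1+\lambda(x-m))P(dx)$ is a probability law with mean $m+\lambda\operatorname{Var}_P(X_1)$. The process $(M^m_t)$ is the density process of $\int Q_\lambda^\infty F_m(d\lambda)$ with respect to $P^\infty$, so it is a martingale. Because $F_m$ has no atom at zero, the strong law of large numbers shows that these two measures are mutually singular. The density process of a singular measure tends to zero almost surely. Theorem 3 therefore gives $P(\tau^m<\infty)=\alpha$. ∎

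**Proof of Proposition 8.** (i) Let $P$ have mean below one. For each $\varepsilon\in(0,1)$, choose $x>1$ so that $(1-\varepsilon)P+\varepsilon\delta_x$ has mean one. Passing from $P$ to this law changes the expectation of $\varphi$ by at most $n\varepsilon$. Letting $\varepsilon\to0$ gives $\mathbb E_P[\varphi]=\alpha$.

Next let $Q$ have a finite mean. The expectation of $\varphi$ under $(1-\varepsilon)\delta_0+\varepsilon Q$ is a polynomial in $\varepsilon$. It equals $\alpha$ for small $\varepsilon$, and hence also at $\varepsilon=1$. Laws with a finite mean are dense in total variation, so the equality holds for all laws.

(ii) Suppose that $\tau=n<\tau_V$ on a sequence beginning with $l_1,\ldots,l_n$. Put $m_t=\prod_{i\le t}l_i$, so that $m_t<1/\alpha$ for $t\le n$, and put $l_{n+1}=0$.

For $t\le n+1$, give $L_t$ a mean-one law with positive mass at $l_t$. When $m_{t-1}>0$, choose this law supported on $\{0,\ l_t,\ 1/(\alpha m_{t-1})\}$. This is possible because $1/(\alpha m_{t-1})>1$. Put $L_t=1$ for $t>n+1$, and take all the $L_t$ independent.

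The stopped martingale satisfies $M_{\tau_V\wedge(n+1)}\in\{0,1/\alpha\}$, so $\tau_V$ is finite with probability exactly $\alpha$. The event $\{L_t=l_t\text{ for all }t\le n+1\}$ has positive probability, and on it $\tau<\infty$ while $\tau_V=\infty$. Since $\tau\le\tau_V$, the test $\tau$ rejects with probability greater than $\alpha$. ∎
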